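\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb}
\usepackage{algpseudocode}
\usepackage[ruled]{algorithm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\hfill$\Box$\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Sweeping non-convex Pareto fronts with a stochastic alternating algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stochastic alternating algorithms for bi-objective optimization select a trade-off through the number of steps spent on each function, and in the convex case they reach the whole Pareto front in this way. In this paper, we ask whether a schedule of steps fixed in advance can also recover a non-convex front. We show that it can, if the steps are normalized and interleaved and one function receives one extra step per iteration. For smooth non-convex functions, a single run produces $\eps$-Pareto stationary points with gaps of only $\cO(\eps\log(1/\eps))$ in objective value, away from the stationary points of the individual functions. The run uses no function values and $\cO(\eps^{-4})$ stochastic gradients, which is the order needed to find just one such point. In the quasi-convex case the points approximate the true Pareto front. Conversely, if the step length varies with the gradient norm, or if there are three or more objectives, there is a problem on which every schedule needs $\exp(\Omega(\eps^{-2/3}))$ stochastic gradients to reach a certain part of the front.
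\end{abstract}

\section{Introduction}

When two criteria are in conflict, a decision maker usually wants to see the range of available compromises before choosing one. Multi-objective optimization (MOO) therefore aims at computing many efficient solutions, well spread between the two extremes~\cite{Miettinen}.

We consider the unconstrained bi-objective problem
\begin{equation}\label{prob}
\min~F(x)=(f^a(x),f^b(x))^\top,\quad x\in\R^d,
\end{equation}
where both functions are smooth, possibly non-convex, and accessed through unbiased gradient estimates $g^i(x,\xi)$, $i\in\{a,b\}$. A point $x$ is Pareto optimal if no $y$ satisfies $F(y)\le F(x)$ componentwise with $F(y)\ne F(x)$. The image of these points under $F$ is the Pareto front. A necessary condition for Pareto optimality~\cite{FliegeSvaiter} is that
\[
\chi(x)=\min_{\lambda\in[0,1]}\|\lambda\nabla f^a(x)+(1-\lambda)\nabla f^b(x)\|
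\]
vanishes, and we call $x$ \emph{$\eps$-stationary} if $\chi(x)\le\eps$.

The SA2GD algorithm of Liu and Vicente~\cite{LV} repeatedly takes $n_a$ stochastic gradient steps on $f^a$ and then $n_b$ on $f^b$. They proved that, for convex functions, it minimizes $n_af^a+n_bf^b$. The trade-off is thus selected by optimization effort alone. The two solvers pass an iterate back and forth according to a fixed schedule, and nobody compares their values or gradients. The experiments in~\cite{LV} include concave and disconnected fronts, although minimizing a weighted sum cannot produce the concave parts of a front~\cite{DasDennis}. This raises the question studied here: \emph{can a predetermined allocation of effort recover a non-convex Pareto front?}

\subsection{A short review of methods for non-convex fronts}

Tran and Vicente~\cite{TV} extended the alternating approach to several non-convex functions. Their rate gives an $\eps$-stationary point of the corresponding weighted sum after $\cO(\eps^{-4})$ stochastic gradients. The same order is known for stochastic multi-gradient methods~\cite{Chen}, and it is optimal for a single function~\cite{Arjevani}. These results concern one point per run and do not say where along the front it lies.

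Methods designed to cover a front use feedback from both objectives. Continuation methods follow a curve of stationary points using second derivatives~\cite{Bolten}, and front-descent methods maintain a list of non-dominated points~\cite{Lapucci}. Smoothed Tchebycheff scalarizations weight the gradients by the current function values~\cite{Lin}, and their parameters can be adapted to spread the solutions~\cite{AD}. Weighted sums can be steered to cover a front uniformly under hidden convexity~\cite{SURF}.

The closest relatives of our algorithm are the deterministic local search heuristics MOGSA~\cite{MOGSA} and MOLE~\cite{MOLE}. They descend along the bisector of the two gradients and use single-objective steps to start moving along a locally efficient set, switching between these phases by tests that involve both objectives. That the sum of two normalized gradients is a common ascent direction, and vanishes all along the Pareto set, is well known; see also~\cite{Gupta}. Our algorithm rests on this fact.

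\subsection{Contribution of this paper}

We show that the answer to our question depends on how the length of a step is chosen. Suppose that steps are normalized, and that $n$ steps on $f^a$ are interleaved with $n+1$ steps on $f^b$. Then $f^b$ decreases steadily, while $f^a$ cannot rise through a range of values without passing through nearly stationary points. Assuming only a bounded variance for the noise, one run with $\cO(\eps^{-4})$ stochastic gradients yields an $\eps$-stationary point in every interval of length $\cO(\eps\log(1/\eps))$ crossed by $f^a$, as long as the individual gradient norms stay above a fixed threshold (Theorem~\ref{th:stoch}). Computing that many points one at a time, at the rates of~\cite{Chen,TV}, would cost nearly $\eps^{-5}$ and would carry no guarantee of spread. We know of no earlier coverage guarantee at this cost for non-convex stochastic problems, even with feedback, and the exponent~4 cannot be lowered. For quasi-convex functions, whose fronts may be concave, the points approximate the global front (Corollary~\ref{cor:qc}).

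We then show that this situation is exceptional (Theorem~\ref{th:neg}). If the step length is any non-constant smooth function of the gradient norm, as in SA2GD, then on a fixed problem with arbitrarily small noise every schedule needs exponentially many samples to reach an open part of the front. With three or more objectives, the same happens even for normalized steps.

\section{An alternating algorithm with one extra step}\label{sec:alg}

Let $U(g)=g/\|g\|$ for $g\neq0$, and let $U(0)$ be a fixed unit vector. At a Pareto stationary point with non-zero gradients, $U(\nabla f^a)$ and $U(\nabla f^b)$ are opposite. Equal efforts with normalized steps are therefore in balance everywhere on the front, whatever its curvature, and a small surplus of steps moves the iterate slowly along it. Algorithm~\ref{alg} implements this idea, with $v^i(x)$ denoting an estimate of $U(\nabla f^i(x))$. All random draws are fresh.

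\begin{algorithm}[ht]
\caption{Stochastic alternating sweep (SAS)}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} A point $x_0$, a step length $\alpha>0$, and integers $n,T\ge1$.
\State \textbf{Output:} A list $\cL$ of recorded iterates.
\State Set $k=0$ and $\cL=\emptyset$.
\For{$t=0,\ldots,T-1$}
\State Update $x_{k+1}=x_k-\alpha v^b(x_k)$ and increase $k$ by one.
\For{$r=1,\ldots,n$}
\State With probability $1/n$, record $x_k$ in $\cL$.
\State Update $x_{k+1}=x_k-\alpha v^a(x_k)$ and increase $k$ by one.
\State Update $x_{k+1}=x_k-\alpha v^b(x_k)$ and increase $k$ by one.
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

With exact gradients we take $v^i(x)=U(\nabla f^i(x))$. In the stochastic case, let $z_1,z_2,z_3$ be obtained by applying $U$ to three independent averages of $B$ stochastic gradients of $f^i$ at $x$. The \emph{plain rule} is $v^i(x)=z_1$. Noise shortens the mean of $z_1$ by $\cO(1/B)$, which can cancel the relative surplus $1/n$ unless $B$ is of order $n$. The \emph{corrected rule} is
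\begin{equation}\label{rule}
v^i(x)=\bar z+(1-\|\bar z\|^2)z_3,\qquad \bar z=\tfrac12(z_1+z_2).
\end{equation}
Its mean is one Newton--Schulz normalization step~\cite{Higham} applied to $\E[z_1]$, and it only requires $B$ of order $\sqrt n$. Under either rule, a step uses one function at one point, and the iterates do not change if the gradient estimates of either function are multiplied by a positive constant.

\section{Convergence analysis}

We begin with exact gradients, where the argument is short, and then treat stochastic gradients. Quasi-convexity is added only at the end, to pass from stationarity to optimality. We make no attempt to optimize numerical constants.

\begin{assumption}\label{as:smooth}
\textbf{(Bounded and Lipschitz continuous gradients)} There are $G,L>0$ such that, for $i\in\{a,b\}$ and all $x,y\in\R^d$,
\[
\|\nabla f^i(x)\|\le G,\qquad \|\nabla f^i(x)-\nabla f^i(y)\|\le L\|x-y\|.
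\]
\end{assumption}

Fix $0<\eps\le\gamma\le G$ and $\Delta>0$. We call $x$ \emph{terminal} if
\[
\|\nabla f^b(x)\|\le\gamma\quad\text{or}\quad f^b(x)\le f^b(x_0)-\Delta .
\]
For the analysis, let SAS run indefinitely and let $x_K$ be its first terminal iterate. The iterates $x_0,\ldots,x_K$ form the \emph{sweep}, which takes $\tau=\lceil K/(2n+1)\rceil$ iterations. A \emph{window} is an interval $[c,c+\rho]$ with $f^a(x_0)\le c$ and $c+\rho\le f^a(x_K)$. Typically $x_0$ is an approximate minimizer of $f^a$ and $\Delta>f^b(x_0)-\inf f^b$, so that the sweep ends at an approximate stationary point of $f^b$.

The order of the steps in one iteration is $b(ab)^n=(ba)^nb$. The first expression divides an iteration into a single step and $n$ pairs $ab$, which we call \emph{$a$-blocks}. The second divides it into $n$ pairs $ba$ and a single step, which we call \emph{$b$-blocks}. A \emph{stretch} is a sequence of consecutive blocks of one kind. A stretch with $j$ single steps contains between $(j-1)n$ and $(j+1)n$ pairs.

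\begin{proposition}\label{pr:basic}
Let Assumption~\ref{as:smooth} hold.
\begin{enumerate}
\item[(a)] For all $x,y$,
\[
\chi(x)\le\|\nabla f^a(x)\|\,\|U(\nabla f^a(x))+U(\nabla f^b(y))\|+L\|x-y\|.
\]
\item[(b)] Suppose that each step changes $f^a$ by at most $\beta$, and let $I$ be a window of length $\rho>4\beta$. Then $f^a$ rises by at least $\rho-4\beta$ over some stretch of $a$-blocks, all of which start before index $K$ at points where $f^a\in I$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $g=\nabla f^a(x)$ and $g'=\nabla f^b(y)$. The claim is clear if either vanishes. Otherwise, $\lambda=\|g'\|/(\|g\|+\|g'\|)$ gives $\lambda g+(1-\lambda)g'=\lambda\|g\|(U(g)+U(g'))$, and replacing $g'$ by $\nabla f^b(x)$ costs at most $L\|x-y\|$.

(b) Write $I=[c,c+\rho]$. Let $l\le K$ be the first index with $f^a(x_l)\ge c+\rho$, and let $k$ be the last index before $l$ with $f^a(x_k)\le c$. Then $l-k\ge5$, and $f^a\in I$ at all indices strictly between $k$ and $l$. One block starts at $k+1$ or $k+2$, and another at $l-2$ or $l-1$. Take the stretch leading from the first of these starting points to the second.
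\end{proof}

\subsection{The deterministic non-convex case}

\begin{theorem}[Coverage by SAS with exact gradients]\label{th:det}
Let Assumption~\ref{as:smooth} hold, and choose $\alpha=\eps/(2L)$ and $n=\lceil16G^2/\eps^2\rceil$. Then $\tau\le1+3L\Delta/(\gamma\eps)$, and every window of length $3G\eps/L$ contains the value of $f^a$ at an $\eps$-stationary iterate of the sweep. Moreover, $f^b(x_l)\le f^b(x_k)+G\eps/L$ for all $k<l\le K$.
\end{theorem}

\begin{proof}
For unit vectors $u,u'$ one has $u^\top(u+u')=\frac12\|u+u'\|^2$. Hence, for $u=U(\nabla f^i(x))$ and any unit vector $u'$, smoothness gives
\begin{equation}\label{pair}
f^i(x-\alpha(u+u'))\le f^i(x)-\frac\alpha2\big(\|\nabla f^i(x)\|-L\alpha\big)\|u+u'\|^2 .
\end{equation}

Consider a $b$-block starting at a non-terminal point. If it is a pair, it does not increase $f^b$, by~\eqref{pair}. If it is a single step, it decreases $f^b$ by at least $\alpha\gamma-L\alpha^2/2\ge3\alpha\gamma/4$. Thus $K$ is finite and $3\alpha\gamma(\tau-1)/4<\Delta$, which gives the first claim. The last claim follows because each iterate is within one step of a block boundary and a step changes $f^b$ by at most $\alpha G$.

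Now consider a pair $ab$ starting at $x$ with $\chi(x)>\eps$, and let $g=\nabla f^a(x)$. Then $\|g\|>2L\alpha$, and Proposition~\ref{pr:basic}(a) shows that the two directions satisfy $\|u+u'\|\ge\eps/(2\|g\|)$. By~\eqref{pair}, $f^a$ decreases by at least
\[
\frac\alpha2\cdot\frac{\|g\|}2\cdot\frac{\eps^2}{4\|g\|^2}\;\ge\;\frac{\alpha\eps^2}{16G}\;\ge\;\frac{\alpha G}{n}.
\]
A single step increases $f^a$ by at most $\alpha G$. So $f^a$ rises by at most $\alpha G$ over any stretch of $a$-blocks with no $\eps$-stationary starting point. Proposition~\ref{pr:basic}(b), with $\beta=\alpha G$ and $\rho=6\alpha G$, completes the proof.
\end{proof}

For fixed $\gamma$ the sweep uses $\cO(\eps^{-3})$ gradients. The key is that both terms of the descent bound~\eqref{pair} are proportional to $\|u+u'\|^2$, so that alternation leaves no error term to accumulate.

\subsection{The stochastic non-convex case}

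\begin{assumption}\label{as:noise}
\textbf{(Unbiased gradients with bounded variance)} There is $\sigma>0$ such that, for $i\in\{a,b\}$ and all $x$,
\[
\E[g^i(x,\xi)]=\nabla f^i(x),\qquad \E\|g^i(x,\xi)-\nabla f^i(x)\|^2\le\sigma^2 .
\]
\end{assumption}

We choose the parameters
\begin{equation}\label{params}
n=\left\lceil\Big(\frac{48G}{\eps}\Big)^2\right\rceil,\qquad
\eta=\sqrt{\frac{\gamma}{12Gn}},\qquad
\alpha=\frac{\eta\gamma}{4L},
\end{equation}
and note that $\eta\le\eps/(160G)<1/8$. The batch size is $B=\lceil48\sigma^2/(\gamma^2\eta)\rceil$ for the corrected rule and $B=\lceil16\sigma^2/(\gamma^2\eta^2)\rceil$ for the plain rule. Proposition~\ref{pr:dir} shows that, in both cases, $v=v^i(x)$ satisfies
\begin{equation}\label{D1}
\|v\|\le2,\qquad\|\E v\|\le1,\qquad \E\|v-\E v\|^2\le4\sqrt{1-\|\E v\|}
\end{equation}
at every $x$. It also shows that, if $\|\nabla f^i(x)\|\ge\gamma/2$, then $u=U(\nabla f^i(x))$ and $e=v-u$ satisfy
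\begin{equation}\label{D2}
\|\E e\|\le\eta,\qquad\E\|e\|^2\le\eta,\qquad|\E[u^\top e]|\le\eta^2,\qquad\E[(u^\top e)^2]\le\eta^2 .
\end{equation}

\begin{theorem}[Coverage by SAS with stochastic gradients]\label{th:stoch}
Let Assumptions~\ref{as:smooth} and~\ref{as:noise} hold, and choose the parameters as above. For $p\in(0,1)$, set
\[
T_0=\frac{2\Delta}{\alpha\gamma}+\frac{10G}{\gamma},\qquad
\ell=\log\frac{4(n+1)T_0}{p},\qquad
\rho=80\alpha G\ell\;\le\;\frac{\gamma\eps\ell}{8L}.
\]
Then $\E[\tau]\le T_0$, and with probability at least $1-p$ both of the following hold.
\begin{enumerate}
\item[(a)] For every window $I$ of length $\rho$, the sweep has an iterate $x$ with $f^a(x)\in I$ which either is recorded and $\eps$-stationary, or satisfies $\|\nabla f^a(x)\|\le\gamma$.
\item[(b)] If $k<l\le K$ and $\|\nabla f^a\|>\gamma$ at $x_k,\ldots,x_l$, then $f^b(x_l)\le f^b(x_k)+\rho$.
\end{enumerate}
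As $\eps\to0$, the expected number of stochastic gradients used in the sweep is $\cO\big((G/\gamma)^5L\Delta\sigma^2\eps^{-4}\big)$ for the corrected rule, and $\cO(\eps^{-5})$ for the plain rule.
\end{theorem}

\begin{proof}
We first bound the duration of the sweep. We then bound exponential moments of the changes of the two functions over a block, and finally apply a maximal inequality. Expectations concerning one block are conditional on the history up to its starting point.

If a block starts at $x$, with $g=\nabla f^i(x)$ and $\|g\|>\gamma$, and its directions sum to $\bar v$, then smoothness and $L\alpha=\eta\gamma/4$ give
\begin{equation}\label{Y}
f^i(x-\alpha\bar v)-f^i(x)\le-\alpha\|g\|Y,\qquad Y=u^\top\bar v-\frac\eta8\|\bar v\|^2,\qquad u=U(g).
\end{equation}

\medskip\noindent\textbf{Part I: Bound on the duration of the sweep.}
Take $i=b$ and a $b$-block starting at a non-terminal point. For a single step, \eqref{D1} and~\eqref{D2} give
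\begin{equation}\label{single}
\E[Y]\ge1-\eta^2-\eta/2\ge3/4,\qquad |Y|\le3,
\end{equation}
so the expected change of $f^b$ is at most $-3\alpha\gamma/4$.

For a pair, $\bar v=v^b+v^a$. The gradient of $f^a$ may be small, so we use only~\eqref{D1} for $v^a$. Let $w=\E[v^a\mid v^b]$. From $2u^\top(u+w)=\|u+w\|^2+1-\|w\|^2$ and $\|w\|\le 1$, we get
\[
\E[u^\top\bar v]\ge\tfrac12\E\|u+w\|^2+\tfrac12\E[1-\|w\|]-\eta^2 .
\]
Also,
\[
\E\|\bar v\|^2=\E\|v^b+w\|^2+\E\|v^a-w\|^2\le2\E\|u+w\|^2+2\eta+4\E\sqrt{1-\|w\|}.
\]
Since $\frac\eta2\sqrt r\le\frac r2+\frac{\eta^2}8$ for $r\ge0$, it follows that $\E[Y]\ge-2\eta^2$. The expected change of $f^b$ is therefore at most $2\alpha G\eta^2\le\alpha\gamma/(4n)$.

Over the first $j$ blocks, these bounds add up to at most $\alpha\gamma/4-(\alpha\gamma/2)\lfloor j/(n+1)\rfloor$. Let $J$ be the number of $b$-blocks preceding the first one that starts at a terminal point. After $\min(j,J)$ blocks we have $f^b\ge f^b(x_0)-\Delta-4\alpha G$. Optional stopping and monotone convergence yield
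\[
\frac{\alpha\gamma}2\,\E\Big\lfloor\frac J{n+1}\Big\rfloor\le\Delta+4\alpha G+\frac{\alpha\gamma}4 .
\]
As $\tau\le\lfloor J/(n+1)\rfloor+1$, we obtain $\E[\tau]\le T_0$. The expected number of samples is at most $3B(2n+1)T_0$, and substituting~\eqref{params} gives the stated orders.

\medskip\noindent\textbf{Part II: Exponential moments over one block.}
Take $i=a$ and a pair $ab$ starting at a point $x$ where both gradient norms exceed $\gamma$. At $y=x-\alpha v^a$ we have $L\|x-y\|\le\eta\gamma/2$, so~\eqref{D2} applies to both steps. Put $u'=U(\nabla f^b(y))$, $\vartheta=\|u+u'\|$, $e^a=v^a-u$, and $e^b=v^b-u'$. Then
\[
u^\top\bar v=\tfrac12\vartheta^2+u^\top e^a+(u+u')^\top e^b-(u')^\top e^b .
\]
We apply~\eqref{D2} to $e^b$ conditionally on $v^a$, which determines $u'$ and $\vartheta$. Using $\vartheta\le2$, we find
\begin{align*}
\E[u^\top\bar v]&\ge\tfrac12\E[\vartheta^2]-\eta\E[\vartheta]-2\eta^2,\\
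\E[(u^\top\bar v)^2]&\le4(1+\eta)\E[\vartheta^2]+8\eta^2,\\
\E\|\bar v\|^2&\le3\E[\vartheta^2]+6\eta .
\end{align*}
Together with $\eta\vartheta\le\vartheta^2/8+2\eta^2$, $\|\bar v\|\le4$, and $\eta\le1/8$, these bounds give
\[
\E[Y]\ge\tfrac14\E[\vartheta^2]-5\eta^2,\qquad
\E[Y^2]\le9\E[\vartheta^2]+24\eta^2,\qquad|Y|\le5 .
\]
Let $\theta=1/(72\alpha G)$ and $\kappa=\theta\alpha\|g\|\le1/72$, and let $X$ be the change of $f^a$ over the pair. By~\eqref{Y} and $\exp(r)\le1+r+r^2$ for $|r|\le1$,
\begin{equation}\label{mgf}
\E[\exp(\theta X)]\le\E[\exp(-\kappa Y)]\le\exp\Big(-\frac\kappa8\E[\vartheta^2]+\frac{\eta^2}{12}\Big).
\end{equation}
If $\chi(x)>\eps$, then Proposition~\ref{pr:basic}(a) and $\eta\gamma\le\eps$ give $\vartheta\ge\eps/(2\|g\|)$, and hence
\begin{equation}\label{gain}
\frac\kappa8\E[\vartheta^2]\ge\frac{\eps^2}{2304\,G\|g\|}\ge\frac1n .
\end{equation}

By symmetry, \eqref{mgf} also holds for the change of $f^b$ over a pair $ba$. For the change $X$ of $f^b$ over a single step, with $\kappa=\|\nabla f^b(x)\|/(72G)$, the bounds~\eqref{single} give
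\begin{equation}\label{mgfsingle}
\E[\exp(\theta X)]\le1-\tfrac34\kappa+9\kappa^2\le\exp(-\kappa/2)\le\exp(-n\eta^2/12).
\end{equation}

\medskip\noindent\textbf{Part III: Using a maximal inequality.}
Fix $i\in\{a,b\}$, and let $X_j$ be the change of $f^i$ over the $j$-th $i$-block. Let $A_j$ be the event that both gradient norms exceed $\gamma$ at its starting point and, if $i=a$, that the block does not record an $\eps$-stationary point. We claim that
\[
\E[\mathbf 1_{A_j}\exp(\theta X_j)]\le c_j
\]
for deterministic constants $c_j$ whose product over any stretch is at most $\exp(1/2)$. Here the conditioning does not include the recording decision of block $j$.

For $i=b$, take $c_j=\exp(\eta^2/12)$ for pairs and $c_j=\exp(-n\eta^2/12)$ for single steps, by~\eqref{mgf} and~\eqref{mgfsingle}. The product over a stretch is at most $\exp(n\eta^2/12)\le\exp(1/2)$.

For $i=a$, take $c_j=\exp(1/2)$ for single steps, since $\theta X_j\le1/36$. For a pair starting at a point that is not $\eps$-stationary, \eqref{mgf} and~\eqref{gain} give the bound $\exp(\eta^2/12-1/n)$. For a pair starting at an $\eps$-stationary point, the independent recording decision gives the bound $(1-1/n)\exp(\eta^2/12)$. Both are at most $c_j=\exp(-1/(2n))$, and the claim follows.

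Starting from any fixed block, the successive products of $\mathbf 1_{A_j}\exp(\theta X_j)/c_j$ form a non-negative supermartingale with initial value one. Call a stretch \emph{bad} if all its events $A_j$ occur and $f^i$ rises by at least $\ell/\theta=72\alpha G\ell$ over it. By Ville's inequality, the conditional probability that a bad stretch begins at a given block is at most $\exp(1/2-\ell)$. Whether a block starts before $K$ is known at its start, and the expected number of such blocks, of both kinds, is at most $2(n+1)T_0$. Hence, with probability at least $1-p$, no bad stretch begins before $K$. Assume that this is the case.

Given a window of length $\rho$, Proposition~\ref{pr:basic}(b) with $\beta=2\alpha G$ provides a stretch of $a$-blocks over which $f^a$ rises by at least $\rho-8\alpha G\ge\ell/\theta$. One of its events $A_j$ must fail. That block starts at a non-terminal point, which proves~(a). If~(b) failed, then removing at most one step at each end of $x_k,\ldots,x_l$ would leave a bad stretch of $b$-blocks.
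\end{proof}

Part~III is an exponential drift argument in the manner of~\cite{Hajek}. It resolves windows of length close to $\eps$ because the error in~\eqref{D2} is much smaller along $u$ than across it. Noise thus barely moves the iterate along the front, although one batch determines a direction only to accuracy $\cO(\sqrt\eps)$.

The algorithm does not need to detect $K$. By Markov's inequality, $T=\lceil T_0/p\rceil$ iterations contain the sweep with probability at least $1-p$, and $\cL$ then has expected size $T=\cO(1/\eps)$ for fixed $p$. The list can also be certified at an extra expected cost of $\cO(\eps^{-4})$. Estimate both gradients at each recorded point with $\lceil2T\sigma^2/(p\eps^2)\rceil$ samples, and keep the points whose estimated $\chi$ is at most $2\eps$. By Chebyshev's inequality, with probability at least $1-p$ all errors are at most $\eps$. All $\eps$-stationary points are then kept, and all kept points are $3\eps$-stationary.

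No method can deliver such a certified list at cost $\cO(\eps^{-q})$ with $q<4$. We use the following result~\cite[Theorem~3]{Arjevani}. Consider functions $H$, in any dimension, with $1$-Lipschitz gradient, $H(0)=0$, and $H\ge-1$, and queries returning the exact value and an unbiased gradient estimate of variance at most one. Then any randomized algorithm needs $\Omega(\eps^{-4})$ queries in the worst case to output $z$ with $\E\|\nabla H(z)\|\le\eps$.

Given such an $H$, let $\phi(0)=0$ and $\phi'(r)=\min\{1,\max\{0,2-r\}\}$, and put
\[
f^a(s,z)=s+\phi(H(z)),\qquad f^b(s,z)=-s+\phi(H(z)).
\]
Since $\|\nabla H\|^2\le2(H+1)$, our assumptions hold with $G=3$, $L=7$, and $\sigma=1$. Both gradient norms are at least one. With $x_0=0$, $\gamma=1/2$, and $\Delta=3$, every terminal point has $f^a\ge1$. For small $\eps$, conclusions~(a) and~(b) therefore put in the certified list a point with $f^a,f^b\le\rho\le1$, and hence with $H\le1$. Any listed point with $H\le1$ has $\|\nabla H\|=\chi\le3\eps$. Now repeat the hypothetical method $\cO(\log(1/\eps))$ times, take one point with $H\le 1$ from each list that has one, and test these candidates as above with failure probability $\eps$. Return one that passes, or the origin if none does. Since $\|\nabla H\|\le2$ where $H\le1$, this achieves $\E\|\nabla H\|=\cO(\eps)$ with $\cO((\eps^{-q}+\eps^{-3})\log^2(1/\eps))$ queries, a contradiction.

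\subsection{The quasi-convex case}

When the sublevel sets are convex, the recorded points approximate the global Pareto front, which may still be non-convex.

\begin{assumption}\label{as:qc}
\textbf{(Quasi-convexity and range of values)} Both functions are quasi-convex, and $f^a(x_0)\le c_0<c_1$. The set $\{f^a\le c_1\}$ has diameter at most $D$, and $\|\nabla f^b\|>\gamma$ on it. Moreover, $\|\nabla f^a\|>\gamma$ on $\{c_0\le f^a\le c_1\}$.
\end{assumption}

\begin{corollary}[Approximation of the Pareto front by SAS]\label{cor:qc}
Let Assumptions~\ref{as:smooth}--\ref{as:qc} hold. In Theorem~\ref{th:stoch}, take $\Delta=2GD$, and set $\eps'=GD\eps/\gamma$. With probability at least $1-p$, for every $z$ with $c_0\le f^a(z)\le c_1-2\eps'-\rho$, the sweep records a point $x$ such that
\[
f^a(x)\le f^a(z)+2\eps'+\rho,\qquad f^b(x)\le f^b(z)+\eps' .
\]
\end{corollary}

\begin{proof}
No point of $\{f^a\le c_1\}$ is terminal, so $[f^a(z)+2\eps',f^a(z)+2\eps'+\rho]$ is a window. By Theorem~\ref{th:stoch}(a), it contains $f^a(x)$ for a recorded $\eps$-stationary point $x$. Since $\|z-x\|\le D$, some $i\in\{a,b\}$ satisfies $\nabla f^i(x)^\top(z-x)\ge-\eps D$.

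We now use a standard argument for normalized gradients~\cite{Hazan}. For $r>\eps D/\gamma$, the point $y=z+rU(\nabla f^i(x))$ satisfies $\nabla f^i(x)^\top(y-x)>0$. Quasi-convexity gives $f^i(x)<f^i(y)\le f^i(z)+Gr$. Hence $f^i(x)\le f^i(z)+\eps'$. The choice of the window excludes $i=a$, so $i=b$.
\end{proof}

An example is the Fonseca--Fleming problem~\cite{FF}, with $f^i(x)=1-\exp(-\|x-z^i\|^2)$ and $\|z^a-z^b\|=2$, whose front is concave in the middle. With $x_0=z^a$, Assumption~\ref{as:qc} holds for any $0<c_0<c_1<f^a(z^b)$ and suitable $\gamma$ and $D$.

\section{An example showing the limits of scalarization by effort}

We now consider $m\ge2$ objectives $F=(f^1,\ldots,f^m)$, with $\chi$ the distance from the origin to the convex hull of the gradients. Let $\psi:(0,\infty)\to(0,\infty)$ be continuously differentiable, and consider the iteration
\begin{equation}\label{general}
x_{k+1}=x_k-\alpha_k\Psi(\bar g_k),\qquad\Psi(g)=\psi(\|g\|)U(g),
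\end{equation}
where $\bar g_k$ is an average of $B_k\ge1$ stochastic gradients of $f^{i_k}$ at $x_k$. A \emph{schedule} is a finite sequence of triples $(i_k,\alpha_k,B_k)$ with $\alpha_k\in[0,1]$, and its \emph{cost} is $M=\sum_kB_k$. It must be fixed before sampling, but it may be designed with full knowledge of the problem. Gradient steps correspond to $\psi(r)=r$, and any other upper bound on the step sizes can be absorbed into $\psi$.

\begin{theorem}[Exponential cost of all other cases]\label{th:neg}
Suppose that $m=2$ and $\psi$ is not constant, or that $m\ge3$. There exist $m$ functions on $\R^3$ with bounded and Lipschitz continuous gradients, a Pareto optimal point $x_0$, an open set $V\subset\R^m$ that meets the Pareto front, and constants $c,C,\sigma_0>0$ with the following property. For every $\sigma\in(0,\sigma_0]$ there are unbiased gradient estimates, with errors of norm at most $\sigma$, such that for every $\eps>0$ and every schedule of cost $M\ge 1$,
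\[
\mathbb P\big(\chi(x_k)\le\eps\text{ and }F(x_k)\in V\text{ for some }k\big)\le\frac{CM^3}{\sigma}\exp\big(-c\,\eps^{-2/3}\big).
\]
\end{theorem}

\begin{proof}
After constructing the problem, we show that reaching the target requires a long stay in a certain slab, and then that such a stay is unlikely.

\medskip\noindent\textbf{Part I: Construction of the problem.}
Choose $r_0>0$, with $\psi'(r_0)\ne0$ if $m=2$. An example $\tilde f^i$ for the rule $r\mapsto\psi(r_0r)/\psi(r_0)$ gives the example $r_0\psi(r_0)\tilde f^i(x/\psi(r_0))$ for $\psi$. We may thus assume $r_0=\psi(r_0)=1$.

Write $x=(s,w,t)$, with coordinate vectors $e_s,e_w,e_t$. Let $e_*=e_s$ if $m=2$, and $e_*=e_t$ otherwise. The Jacobian of $\Psi$ at $\pm e_*$ is $J=I+(\psi'(1)-1)e_*e_*^\top$. Hence $Je_s=\kappa e_s$ with $\kappa\ne0$, namely $\kappa=\psi'(1)$ if $m=2$ and $\kappa=1$ otherwise. Choose $\delta\in(0,1/12]$ such that $\mu=\delta|\kappa|/4\le1$ and such that, on the closed balls of radius $11\delta$ around $\pm e_*$,
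\begin{equation}\label{balls}
\|\Psi'(g)-J\|\le\frac{|\kappa|}8,\qquad\|\Psi(g)\|\le2,\qquad\frac12\le\frac{\psi(\|g\|)}{\|g\|}\le2 .
\end{equation}

Let $A(s)=-\operatorname{sign}(\kappa)s^2/8$ on $[-4,4]$ and $Q(r)=r^4/4$ on $[-1,1]$, both extended to $\R$ by their tangent lines. Let $q:\R\to[0,1]$ be smooth, with $q=0$ for $|s|\le1$ and $q=1$ for $|s|\ge2$. Define
\[
h=\delta A(s)+h_1,\qquad h_1=\beta Q(w-q(s)),\qquad\mathcal R=\{|s|\le4,\ 0\le w\le1\},
\]
where $\beta\in(0,\delta]$ is so small that $\|\nabla h_1\|\le\delta$ everywhere and $(\|J\|+|\kappa|)\|\nabla^2h_1\|\le\mu/8$ on $\mathcal R$. For $m=2$ the objectives are
\[
f^1=s+h,\qquad f^2=-s+h .
\]
For $m\ge3$ they are
\[
f^1=t+h,\qquad f^2=-t+8\delta s+h,\qquad f^3=\cdots=f^m=-t-8\delta s+h .
\]

Every $x$ with $w=q(s)$ is Pareto optimal. Indeed, $h(x')\ge h(x)-\delta|s'-s|$ for all $x'$. If $F(x')\le F(x)$, apply this to $f^1$ and $f^2$ when $m=2$, and to $f^1+f^2$ and $f^1+f^3$ otherwise. It forces $s'=s$, and then $F(x')=F(x)$.

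Take $x_0=(-5,1,0)$. In both cases $s$ is a linear function of $F(x)$, and we let $V$ be the set where this linear function has absolute value less than one. The stochastic gradients are $\nabla f^i(x)+\zeta e_s$, with $\zeta$ uniform on $[-\sigma,\sigma]$ and $\sigma\le\sigma_0=\delta$. All batch gradients of a given objective lie in one of the two balls in~\eqref{balls}.

\medskip\noindent\textbf{Part II: Stationarity requires a long stay in $\mathcal R$.}
By~\eqref{balls} and induction, $w_k\in[0,1]$ and
\[
w_{k+1}=w_k-\nu_k(w_k-q(s_k))^3,\qquad\alpha_k\beta/2\le\nu_k\le2\alpha_k\beta\le1/4 .
\]
Suppose that $|s_k|<1$ and $\chi(x_k)\le\eps$. All gradients at $x_k$ have $w$-component $\beta w_k^3$, so $w_k\le(\eps/\beta)^{1/3}$. Let $j$ be the last index before $k$ with $|s_j|>4$, and let $l\le k$ be the first index after $j$ with $|s_l|<2$. Then $x_l,\ldots,x_k\in\mathcal R$.

Since $\|\Psi\|\le2$, we have $\sum_{i=j}^{l-1}\alpha_i\ge1$. During these steps $q(s_i)=1$, so $w_i$ does not decrease, and it grows by at least $\alpha_i\beta/16$ as long as $w_i\le1/2$. Thus $w_l\ge\beta/16$. For $i\ge l$ we have $w_{i+1}\ge w_i(1-\nu_iw_i^2)>0$. As $(1-r)^{-2}\le1+4r$ on $[0,1/4]$, this gives $w_{i+1}^{-2}\le w_i^{-2}+8\beta\alpha_i$. Therefore
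\begin{equation}\label{long}
\sum_{i=l}^{k-1}\alpha_i\;\ge\;\Theta:=\frac{(\beta/\eps)^{2/3}-(16/\beta)^2}{8\beta}.
\end{equation}
We may assume $\Theta\ge3$, because the remaining values of $\eps$ are covered by enlarging $C$.

\medskip\noindent\textbf{Part III: Bound on the probability of a long stay.}
Fix $l<k$ satisfying~\eqref{long}. Consider the steps from $l$ onwards until their step sizes first add up to at least one. Their sum is at most two, and one of these steps, say $j$, has $\alpha_j/B_j\ge1/M$. Condition on all noise variables except one sample $\zeta$ in batch $j$.

Suppose that two values $\zeta$ and $\zeta'$ both lead to $x_l,\ldots,x_k\in\mathcal R$. Let $y_i$ be the difference of the two trajectories, with $s$-component $y_i^s$ and remaining components $y_i^\perp$. Then $y_{j+1}=-(\alpha_j/B_j)(\zeta-\zeta')\bar J_je_s$, where $\bar J_j$ is an average of $\Psi'$ along a segment in one of the balls. By~\eqref{balls},
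\[
|y^s_{j+1}|\ge\frac{|\kappa|\,|\zeta-\zeta'|}{2M},\qquad\|y_{j+1}^\perp\|\le|y^s_{j+1}| .
\]
For $j<i<k$ the two trajectories receive the same noise. Hence $y_{i+1}=(I-\alpha_i\bar J_i\bar H_i)y_i$, where $\bar J_i$ is again an average of $\Psi'$ and $\bar H_i$ is an average of $\nabla^2h$ along a segment in $\mathcal R$. The choices of $\delta$ and $\beta$ give
\[
\|\bar J_i\bar H_i+\mu e_se_s^\top\|\le\frac{|\kappa|}8\cdot\frac\delta4+\frac\mu8=\frac\mu4 .
\]
If $\|y_i^\perp\|\le|y_i^s|$, then $\|y_i\|\le2|y_i^s|$, and so
\[
|y^s_{i+1}|\ge(1+\alpha_i\mu/2)|y_i^s|\ge\|y_{i+1}^\perp\| .
\]
By induction, and since $1+\alpha_i\mu/2\ge\exp(\alpha_i\mu/4)$,
\[
8\ge|y_k^s|\ge\frac{|\kappa|\,|\zeta-\zeta'|}{2M}\exp\big(\mu(\Theta-2)/4\big).
\]
This bounds the diameter of the set of values of $\zeta$ that keep $x_l,\ldots,x_k$ in $\mathcal R$. The probability of that event is thus at most $8M(|\kappa|\sigma)^{-1}\exp(-\mu(\Theta-2)/4)$. Summing over the at most $M^2$ pairs $(l,k)$ concludes the proof.
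\end{proof}

Part~III is a quantitative form of the avoidance of unstable points by stochastic approximation~\cite{Pemantle}. Here every available step expands the same direction, so the schedule cannot help. For $m=2$ and $\psi(r)=r$, the part of the front in $V$ is a strictly concave arc. The proof in this case is unchanged if the iterates are periodically projected onto $[-5,5]\times[0,1]\times[-1,1]$, as in SA2GD, since an active projection leaves $w$ unchanged and ends at $|s|=5$.

On the same two-objective example, both gradient norms exceed $\gamma=1/2$ everywhere, and with $\Delta=12$ every subinterval of $[-4,4]$ is a window. For small $\eps$, an $\eps$-stationary point with $f^1\in[0,\rho]$ has $|s|<1$. So SAS reaches $V$ at polynomial cost. With the plain rule, SAS is an iteration of the form~\eqref{general} with $m=2$ and constant $\psi$, which is the only case that Theorem~\ref{th:neg} does not exclude.

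\section{Conclusions}

A predetermined allocation of effort can cover a non-convex Pareto front. With normalized steps and one extra step per iteration, a single run yields closely spaced stationary points at the order of cost of one such point, and these points approximate the global front when the functions are quasi-convex. Within the family~\eqref{general}, both normalization and the restriction to two objectives are necessary.

For general non-convex functions the guarantee is local. It ends at the first approximate stationary point of $f^b$, so a disconnected front may require restarts. The stochastic bounds also deteriorate as $\gamma\to0$, that is, near the ends of the front. We leave open the best dependence on $\gamma$, the optimality of $\cO(\eps^{-3})$ for predetermined schedules with exact gradients, and the treatment of constraints and non-smooth functions.

\appendix
\section{Proposition on normalized stochastic gradients}

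\begin{proposition}\label{pr:dir}
Let Assumption~\ref{as:noise} hold and let $\eta\in(0,1]$. The corrected rule with $B\ge48\sigma^2/(\gamma^2\eta)$ and the plain rule with $B\ge16\sigma^2/(\gamma^2\eta^2)$ both satisfy~\eqref{D1} at every $x$, and satisfy~\eqref{D2} whenever $\|\nabla f^i(x)\|\ge\gamma/2$.
\end{proposition}

\begin{proof}
Let $\mu=\|\E z_1\|\le1$ and $Z=1-\|\bar z\|^2=\frac14\|z_1-z_2\|^2\in[0,1]$, so that $\E[Z]=(1-\mu^2)/2$.

For the plain rule, \eqref{D1} follows from $1-\mu^2\le2\sqrt{1-\mu}$. For the corrected rule, $v=\bar z+Zz_3$, so $\|v\|\le2$ and $\E v=\frac12(3-\mu^2)\E z_1$. Hence $\|\E v\|\ge\mu$ and
\[
1-\|\E v\|=\tfrac12(1-\mu)^2(2+\mu)\ge(1-\mu)^2 .
\]
Also $\|v\|^2\le(1-Z)+2Z+Z^2\le1+2Z$. The variance of $v$ is therefore at most $2(1-\mu^2)\le4(1-\mu)$, which proves~\eqref{D1}.

Now let $g=\nabla f^i(x)$ with $\|g\|\ge\gamma/2$, and write a batch average as $\|g\|(u+\omega)$. Then $\E\omega=0$ and $\E\|\omega\|^2\le s:=4\sigma^2/(B\gamma^2)$. Its normalization $z$ satisfies
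\[
z-u=\omega+(1-\|u+\omega\|)z .
\]
Thus $\|z-u\|\le2\|\omega\|$. If $P$ is the orthogonal projection onto $u^\perp$, then $\|Pz\|\le\|z-u\|$, and the same identity gives $\|Pz-P\omega\|\le2\|\omega\|^2$. The errors $e_j=z_j-u$ also satisfy $u^\top e_j=-\frac12\|e_j\|^2$. Consequently,
\begin{equation}\label{moments}
\E\|e_j\|^2\le4s,\qquad\|\E e_j\|^2\le(2s)^2+(2s)^2=8s^2,\qquad\E[Z^2]\le\E[Z]\le2s .
\end{equation}

For the plain rule, $4s\le\eta^2$, and~\eqref{D2} follows from the first bound in~\eqref{moments} and $\|e_1\|\le2$.

For the corrected rule, $e=\frac12(e_1+e_2)+Zz_3$, so $\|\E e\|\le5s$ and $\E\|e\|^2\le12s$. Since $Z=\frac14\|e_1-e_2\|^2$, the terms involving a single batch cancel in the component along $u$:
\[
u^\top e=-\tfrac14\big(\|e_1\|^2+\|e_2\|^2\big)+Z\big(1-\tfrac12\|e_3\|^2\big)=-\tfrac12e_1^\top e_2-\tfrac12Z\|e_3\|^2 .
\]
Independence, \eqref{moments}, and $\|e_3\|\le2$ now give
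\[
|\E[u^\top e]|\le4s^2+4s^2=8s^2,\qquad
\E[(u^\top e)^2]\le\tfrac12\big((4s)^2+2s\cdot16s\big)=24s^2 .
\]
As $s\le\eta/12$, all four bounds in~\eqref{D2} hold.
\end{proof}

\end{document}
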